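\documentclass[acmsmall,nonacm]{acmart}

\usepackage[T1]{fontenc}
\usepackage{enumitem}
\newtheorem{algo}{Algorithm}

\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Attack}{\textsc{Attack}}

\begin{document}

\title[Threshold Checks versus Competitive Ratio in Online Buffer Sharing]{Threshold Checks versus Competitive Ratio in Online Buffer Sharing: A Tight Trade-off for Monotone Memoryless Policies with Large Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  In online buffer sharing, the $n$ output queues of a switch compete for a common buffer of $B$ packets.
  Every nonempty queue sends one packet per time unit.
  A policy irrevocably accepts or rejects each arriving packet and tries to maximize the throughput.

  Kesselman and Mansour (TCS 2004) gave the $(2+\ln n)$-competitive Harmonic policy.
  Addanki et al.\ (2025) obtained the same ratio with a memoryless variant.
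  Besides looking at the packet's own queue, it makes just one \emph{threshold check}, which asks which queues have reached a given occupancy.

  This note determines what such a check is worth to a memoryless policy, for large $n$ and $B\ge n^2$.
  First, the best deterministic ratio with one check is $\ln n-\ln\ln n\pm O(1)$, so the policy of Addanki et al.\ has the optimal leading constant.
  Second, the best deterministic ratio with $d$ checks is
  \[
    (1+o(1))\cdot\frac{\ln n}{d\,\bigl(1-(\ln n)^{-1/d}\bigr)} .
  \]
  This holds for every $d$ among monotone policies, and without monotonicity for $d=o(\log\log n)$.
  Third, against an adaptive adversary, the second statement remains true for policies with $r$ random bits per packet once $d$ is replaced by $d\,2^r$.
  In particular, a single coin toss asymptotically halves the ratio achievable with one check.
\end{abstract}

\maketitle

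\section{Introduction}

An instance of online buffer sharing consists of a switch with output ports $1\dots n$, a buffer with room for $B$ packets, and a finite sequence of packets, each addressed to one port.
Time is divided into slots.
During a slot, any number of packets arrive one after the other.
An online policy either rejects an arriving packet or appends it to the FIFO queue of its port, from which it cannot be evicted.
A packet that finds $B$ packets in the buffer is lost regardless of the policy, and we say that it \emph{overflows}.
At the end of the slot, every nonempty queue transmits one packet.

We write $\ALG$ and $\OPT$ for the sets of packets accepted by the policy and by an optimal offline solution.
The policy is $c$-competitive if $|\OPT|\le c\,|\ALG|$ on every sequence, up to an additive term that does not depend on the sequence.

Classical policies cap each queue, either by a fixed number~\cite{Irland} or in proportion to the free space, as Dynamic Thresholds does~\cite{CH}.
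Kesselman and Mansour~\cite{KM} introduced the Harmonic policy, which is $(2+\ln n)$-competitive, and proved a lower bound of $\Omega(\log n/\log\log n)$ for deterministic policies.
Harmonic tests $n$ conditions per packet.
Addanki, Dallot, Kellerhals, Pacut and Schmid~\cite{ADKPS} gave a short proof of the same ratio for the following, much cheaper rule.

\begin{algo}[The Modified Harmonic Policy~\cite{ADKPS}]
  \label{alg:modified}
  Let $k\le n$ be the largest index such that the packet's queue holds fewer than $\tau_k=B/(k(1+\ln n))$ packets.
  Accept if $k$ exists and, with the new packet included, no more than $k$ queues hold $\tau_k$ packets or more.
\end{algo}

This rule remembers nothing about the past, and each decision sees the other queues through a single threshold.
We ask how far the ratio $2+\ln n$ can be improved by rules of this kind, and how much each further threshold helps.
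The only earlier lower bound we know that applies to this class is the general one from~\cite{KM}.

In this work, we answer both questions for memoryless policies, large $n$ and $B\ge n^2$.
With one threshold check, the best deterministic ratio lies between
\[
  \ln n-\ln\ln n-5 \qquad\text{and}\qquad \ln n-\ln\ln n+8
\]
(Theorems~\ref{th:few} and~\ref{th:upper}).
The guarantee of~\cite{ADKPS} can therefore be lowered by $\ln\ln n\pm O(1)$ and no further.
With $d$ checks, the best ratio of a deterministic monotone policy is $(1+o(1))\,\Phi(n,d)$, where
\[
  \Phi(n,d)=\frac{\ln n}{d\,\bigl(1-(\ln n)^{-1/d}\bigr)}
\]
(Theorems~\ref{th:monotone} and~\ref{th:upper}).
Monotone means that adding packets to the other queues never turns a rejection into an acceptance.
For $d=o(\log\log n)$, the ratio is $(1+o(1))(\ln n)/d$, and in this range we do not need monotonicity.
For $d=\omega(\log\log n)$, the curve flattens at $\ln n/\ln\ln n$, the order of the general lower bound.

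Finally, against an adaptive adversary, each random bit acts in these asymptotic bounds like a doubling of $d$ (Theorem~\ref{th:random}).
One randomly chosen check thus reaches the flat end of the curve, whereas any constant number of deterministic checks leaves the ratio at $\Theta(\log n)$.
Randomness is known to be a substitute for memory in other online problems~\cite{RS}.

\section{Policies with Few Threshold Checks}

A \emph{configuration} is a vector $x=(x_1,\dots,x_n)$ of queue occupancies, and $|x|=\sum_q x_q$.
We compare configurations coordinatewise.

\begin{definition}[Threshold checks]
  A \emph{check} at an integer threshold $\tau\ge1$ returns the set $\{q: x_q\ge\tau\}$.
  A \emph{$d$-check policy}, $d\ge 1$, handles a packet for port $q$ that arrives in a configuration $x$ with $|x|<B$ as follows.
  Given $n$, $B$, $q$ and $x_q$, it makes at most $d$ checks, each of which may depend on the earlier answers, and then accepts or rejects.
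  It has no other information and keeps no memory between packets.

  The policy is \emph{monotone} if, whenever it rejects a packet for $q$ in $x$, it also does so in every $y\ge x$ with $y_q=x_q$ and $|y|<B$.
\end{definition}

Algorithm~\ref{alg:modified} is a monotone $1$-check policy.
It only uses the number $N(\tau)$ of queues with occupancy at least $\tau$, and the same will be true of our policies.
The parameter $d$ counts the thresholds on which a decision depends, so our lower bounds do not concern running time.
In particular, reading the total occupancy, as Dynamic Thresholds does, is not a single check.

Throughout, $B\ge n^2$, the number $n$ exceeds a sufficiently large absolute constant, and
\[
  L=\ln n,\qquad W=\ln\ln n,\qquad \gamma=d\,(1-e^{-W/d}).
\]
Thus $\Phi(n,d)=L/\gamma$ and $(1-1/e)\min\{d,W\}\le\gamma\le\min\{d,W\}$.
Asymptotic notation refers to $n\to\infty$ and is uniform in the other parameters.
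Policies are deterministic until Section~\ref{sec:random}.
For a lower bound it is enough to give one bad sequence: a memoryless policy behaves identically when the sequence is repeated after the buffer has drained, and repetition absorbs any additive term.

\section{A Lower Bound for Few Checks}

We first use a certificate argument, as in the study of decision trees.
A rejection persists when we delete all packets of other queues that the checks did not notice.
If the queues fit under a harmonic profile, few packets survive this deletion.

\begin{theorem}
  \label{th:few}
  For large $n$ and $B\ge n^2$, every deterministic $d$-check policy has competitive ratio at least $(\ln n-\ln\ln n-5)/d$.
\end{theorem}

\begin{proof}
  Let $\lambda=L-W-4$, $a=B/\lambda$, $m=\lfloor n/(2L)\rfloor$ and $h_q=\lfloor a/(q+1)\rfloor$.
  Since $m\le a$,
  \begin{equation}
    \label{eq:profile}
    \sum_{q\le m}h_q\ \ge\ a\ln\frac{m+2}{2}-m\ \ge\ a\Bigl(\ln\frac{n}{4L}-1\Bigr)\ \ge\ B+a .
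  \end{equation}
  We call a pair $(x,i)$ of a configuration and a port \emph{modest} if $|x|<B$, $x_q\le h_q$ for all $q$, $x_i<h_i$, and at least one of the following holds:
  \begin{enumerate}[label=(\roman*)]
  \item $x_q=0$ for all $q>i$;
  \item $i>L$.
  \end{enumerate}

  \emph{Case 1: for some modest pair $(x,i)$, the policy rejects a packet for $i$ in $x$.}
  Choose such a pair with $|x|$ minimum, and let $\Theta$ be the set of thresholds checked for this packet.
  Round every $x_q$ with $q\ne i$ down to the nearest element of $\Theta\cup\{0\}$.
  The pair stays modest and no answer changes, so the packet is still rejected.
  By minimality, we already had $x_q\in\Theta\cup\{0\}$ for all $q\neq i$.

  Consider a value $\tau\in\Theta$ attained by a port other than $i$, and let $k$ be the largest such port.
  The ports other than $i$ with occupancy $\tau$ hold at most $kh_k\le a-h_k$ packets together.
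  Under (i) we have $k<i$, hence $x_i\le h_k$ and $|x|\le da$.
  (If only port $i$ is nonempty, then $|x|\le a$ directly.)
  Under (ii) we have $x_i\le a/L$.
  In both cases $|x|\le(d+1/L)\,a$.

  Within one slot, we send $x_1$ packets to port $1$, then $x_2$ packets to port $2$, and so on.
  Each arrival forms a modest pair of type (i) with fewer than $|x|$ packets, so it is accepted.
  We then send $B$ packets to port $i$, and all of them are rejected.
  As $|\OPT|\ge B$, the ratio is at least $\lambda/(d+1/L)\ge(\lambda-1)/d$.

  \emph{Case 2: the policy accepts at every modest pair.}
  In slot $1$, we fill the ports $q=1,2,\dots$ to $h_q$ in this order until the buffer is full.
  By~\eqref{eq:profile}, this uses at most $m$ ports.
  The ports $q\le L$ are filled completely, since they take at most $aL/2<B$ packets.

  Let $t^*=\lfloor a/L\rfloor$.
  In each slot $2,\dots,t^*$, we send packets to ports $L<q\le m$ with $x_q<h_q$ until the buffer is full again.
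  These packets are accepted by (ii).
  The buffer does become full, by~\eqref{eq:profile}, because the ports $q\le L$ have lost at most $Lt^*\le a$ packets.
  In each of the $t^*$ slots, once the buffer is full, we send one more packet to every port.

  An offline solution can accept all of these last packets, so $|\OPT|\ge nt^*$.
  In contrast, $|\ALG|\le B+mt^*\le nt^*/L$, because $B\le 2L^2t^*\le nt^*/(2L)$.
  The ratio is at least $L$.
\end{proof}

\section{A Sharp Lower Bound for Monotone Policies}

In Case 1 above, the adversary pays for all packets that caused a rejection and profits from them once.
When $d$ is larger, it has to profit from the long queues many times while they drain.
As in the lower bound of~\cite{KM}, we use geometrically growing groups of ports.
The additional difficulty is to find one cheap configuration that causes rejections at many ports, although these ports may check different thresholds.

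\begin{theorem}
  \label{th:monotone}
  For $B\ge n^2$ and every $d\ge1$, every deterministic monotone $d$-check policy has competitive ratio at least $(1-o(1))\,\Phi(n,d)$.
\end{theorem}

\begin{proof}
  If $d<\sqrt W$, then $\gamma=(1-o(1))\,d$ and Theorem~\ref{th:few} applies.
  We therefore assume $d\ge\sqrt W$, so that $\gamma\ge\sqrt W/2$.
  Set
  \[
    K=\lceil W\rceil,\qquad w=\lceil W/\ln K\rceil,\qquad \lambda=(1-4/\ln K)\,L,\qquad a=B/\lambda .
  \]
  Note that $L\le K^w\le KL$, that $a\ge n$, and that $\ln K=o(\gamma)$.
  For an integer $k\ge1$, \emph{column} $k$ has height $h_k=\lfloor a/k\rfloor$.
  For $j\in\mathbb Z$, \emph{block} $j$ consists of the columns $K^j\le k<K^{j+1}$, so it is empty for $j<0$.
  Its heights sum to at most $a(1+\ln K)$, and each is at most $U_j=\lfloor a/K^j\rfloor$.

  \paragraph{Plans.}
  Let $x$ be a configuration with $x_q=0$, where we allow $|x|>B$.
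  We say that $x$ \emph{stops $q$ below $h$} if the policy rejects a packet for $q$ in some configuration $y$ with $|y|<B$, $y_q<h$ and $y_p\le x_p$ for all $p\ne q$.
  We call $y$ a \emph{witness}.
  The following facts are immediate, the second by monotonicity.
  \begin{enumerate}[label=(S\arabic*)]
  \item If $x$ stops $q$ below $h$, then so does every $x'\ge x$ with $x'_q=0$.
  \item If $x$ stops $q$ below $h$, then the policy accepts fewer than $h$ packets of any burst sent to $q$ in $x$.
  \item Otherwise, a burst of at most $h$ packets sent to $q$ in $x$ is accepted entirely, unless the buffer fills up.
  \end{enumerate}
  A \emph{plan} for an interval of columns assigns distinct empty ports $q_k$ to these columns, subject to the following condition for each $k$.
  If we add $h_{k'}$ packets to $q_{k'}$ for all earlier columns $k'$ of the interval, starting from the current configuration, then the result does not stop $q_k$ below $h_k$.
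  By (S1), a plan remains valid when the current configuration shrinks.
  A port is \emph{spare} if it is empty and not used by the plan.

  \paragraph{The sequence.}
  The procedure $\Attack(j)$ receives a plan for the blocks $j,\dots,j+w-1$.
  It lasts exactly $U_j$ slots and idles when it has nothing left to send.
  Let $n_j=\lceil B/U_j\rceil$.
  Before sending anything, the procedure tries to extend the plan to block $j+w$, one column at a time, using spare ports.
  Starting in its first slot, it then proceeds as follows.
  \begin{enumerate}[label=(\alph*)]
  \item \emph{No spare port can be assigned to some column $k^*$.}
    We show below that there are integers $0\le g_k\le h_k$ for the planned columns, of sum at most $(1+o(1))\,a\gamma$, such that adding $g_k$ packets to each $q_k$ gives a configuration that stops $n_j$ spare ports below $h_{k^*}$.
    Send $g_k$ packets to each $q_k$ in increasing order of $k$.
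    Then send $B$ packets to each of these $n_j$ ports.
  \item \emph{The extension succeeds.}
    Send $h_k$ packets to $q_k$ for each column $k$ of block $j$, in increasing order.
    If the buffer is now full, send $B$ packets to each of $n_j$ arbitrary ports.
    Otherwise, run $\Attack(j+1)$ twice in a row, both times with the plan for the blocks $j+1,\dots,j+w$.
    The first of these calls starts in the current slot.
  \end{enumerate}
  The whole sequence is $\Attack(-w)$, started with the empty plan.

  We verify that this is well defined.
  The two recursive calls fit, as $2U_{j+1}\le U_j$.
  By (S3), block $j$ was accepted entirely before the first one, so its plan is valid.
  Every queue that a call fills itself was empty before and receives at most $U_j$ packets; in case (a) this uses (S1)--(S3).
  Hence all packets accepted during a call are gone when it ends.
  The plan is therefore also valid for the second recursive call.

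  When $\Attack(j)$ starts, each block $0\le i<j$ was accepted entirely by an ancestor at most $2U_{i+1}$ slots ago.
  This block had at least $a\ln K-n$ packets, and it has since transmitted at most $2U_{i+1}K^{i+1}\le2a$.
  Thus $j\,a(\ln K-3)\le B$, which gives
  \begin{equation}
    \label{eq:depth}
    K^j\le n\,e^{-L/\ln K}.
  \end{equation}
  This inequality also holds for $j\le0$.
  It shows that the recursion is finite, that $U_j\ge1$, and that $n_j\le1+2LK^j\le n$.
  Moreover, fewer than $K^{j+w+1}\le n/2$ ports are nonempty or planned, so at least $n/2$ are spare.

  \paragraph{Finding the numbers $g_k$.}
  In case (a), the current configuration together with all planned columns stops every spare port below $h_{k^*}$.
  Fix a witness for each spare port, and consider the thresholds $\tau$ checked in the corresponding rejection.
  If some planned column has height at least $\tau$, let $k(\tau)$ be the last such column.
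  The \emph{type} of the port is the set of the at most $d$ integers $\lfloor K\ln k(\tau)\rfloor$ obtained in this way.

  The logarithms of the planned columns differ by at most $(w+1)\ln K\le W+2\ln K$.
  So all types are subsets of one set of $O(W^2)$ integers, and there are $e^{O(W^2)}$ types.
  By~\eqref{eq:depth} and $W^2=o(L/\ln K)$, some $n_j$ spare ports have the same type $\{z_1<\dots<z_s\}$.

  Let $\beta=e^{1/K}$ and $u_i=e^{z_i/K}$.
  For $t>0$, let $f(t)=a/u_i$ for the least $i$ with $t<\beta u_i$, and let $f(t)=0$ if there is no such $i$.
  We set $g_k=\min\{h_k,\lfloor f(k)\rfloor\}$.

  Take one of the $n_j$ ports, its witness $y$, and a threshold $\tau$ checked there.
  If a planned column $k$ has $h_k\ge\tau$, then $k\le k(\tau)$, and $u_i\le k(\tau)<\beta u_i$ for some $i$.
  Hence $f(k)\ge a/k(\tau)\ge\tau$, and so $g_k\ge\tau$.
  Since $y_{q_k}\le h_k$, replacing every $y_{q_k}$ by $\min\{y_{q_k},g_k\}$ changes no answer.
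  The result is a witness for the smaller configuration, as required.

  It remains to bound $\sum_kg_k$, which is zero if $s=0$.
  Otherwise, the numbers $\ln(u_i/u_{i-1})$ sum to at most $W'=W+2\ln K+1$.
  As $f$ is nonincreasing and $t\mapsto1-e^{-t}$ is concave, we get
  \begin{align*}
    \sum_kg_k\le\int_0^\infty f(t)\,dt
    &=\beta a\Bigl(1+\sum_{i=2}^s\bigl(1-u_{i-1}/u_i\bigr)\Bigr)
    \le\beta a\bigl(1+d\,(1-e^{-W'/d})\bigr)\\
    &\le\beta a\bigl(1+\gamma\, W'/W\bigr)=(1+o(1))\,a\gamma .
  \end{align*}

  \paragraph{Counting packets.}
  The calls form a binary tree with $F$ leaves and $F-1$ inner nodes, for some $F\ge1$.
  Each leaf ends with bursts to $n_j$ ports.
  An offline solution accepts $B$ of these packets, at most $U_j$ per port, and transmits them before the call ends.
  Hence $|\OPT|\ge FB$.

  In case (b), not counting the recursive calls, the policy accepts at most $a(1+\ln K)=o(a\gamma)$ packets.
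  In case (a), by (S1) and (S3), it either accepts the first $\sum_kg_k$ packets or fills its buffer on the way.
  By (S1) and (S2), it then accepts at most
  \[
    n_jh_{k^*}\le(1+2LK^j)\cdot a/K^{j+w}\le3a
  \]
  packets of the final bursts, where we used $j\ge-w$ and $K^w\ge L$.
  Altogether $|\ALG|\le(1+o(1))\,Fa\gamma$, and the ratio is at least $(1-o(1))\,\lambda/\gamma=(1-o(1))\,\Phi(n,d)$.
\end{proof}

\section{A Matching Policy}

Algorithm~\ref{alg:modified} essentially gives each threshold $\tau$ its own budget for the product $\tau N(\tau)$.
We let $d$ well-separated thresholds pool their budgets.
A rejection then shows that the whole pool is in use.

\begin{definition}[Thresholds and groups]
  Let $1\le d\le W^2$.
  Set $s=1$ if $d=1$, and $s=\lfloor L(W-2\ln W)/d\rfloor$ otherwise.
  For $j\ge0$, let
  \[
    b_j=\frac Bn\,e^{j/L}\qquad\text{and}\qquad T_j=\lceil b_j\rceil .
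  \]
  Let $J$ be the least multiple of $ds$ with $b_J\ge2dB/L$.
  We partition the \emph{levels} $0,\dots,J-1$ into $J/d$ \emph{groups}, each an arithmetic progression with $d$ terms and difference $s$.
  The budget of a group is
  \[
    A=\frac{B}{\Lambda+3},\qquad\text{where}\quad\Lambda=(e^{1/L}-1)\Bigl(1+\frac1L\Bigr)\frac Jd .
  \]
\end{definition}

The choice of $J$ gives
\begin{equation}
  \label{eq:J}
  0\le J/L-\bigl(L-W+\ln(2d)\bigr)\le ds/L .
\end{equation}
In particular, $\Lambda\ge L/(2d)$, and hence $A\le2dB/L\le T_J$.

We want each check only to compare a counter with a fixed number, as in~\cite{ADKPS}.
To this end, we enumerate the ways of splitting a budget.
Let $Q=\lceil dL\rceil$, and let $v^0,\dots,v^{M-1}$ be the vectors of $d$ nonnegative integers with sum $Q$.
We have $M\le(Q+1)^{d-1}=n^{o(1)}$ and $b_{j+1}-b_j\ge n/L$, so $T_j+M\le T_{j+1}$ for all $j$.

\begin{algo}[The Pooled Harmonic Policy]
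  \label{alg:pooled}
  Suppose that the buffer is not full and the packet's queue has occupancy $\ell$.
  \begin{enumerate}
  \item If $\ell\ge T_J$, reject.
  \item If $\ell=T_j+m$ with $j<J$ and $0\le m<M$, let $j_1<\dots<j_d$ be the group of $j$.
    Accept if and only if $b_{j_i}N(T_{j_i})<v^m_iA/Q$ for at least one $i$.
  \item In all other cases, accept.
  \end{enumerate}
\end{algo}

This is a monotone $d$-check policy, and it needs only $J=O(\log^2n)$ counters.

\begin{theorem}
  \label{th:upper}
  For $B\ge n^2$ and every $d\ge1$, some deterministic monotone $d$-check policy is $(1+o(1))\,\Phi(n,d)$-competitive.
  For $d=1$ and large $n$, it is $(\ln n-\ln\ln n+8)$-competitive.
\end{theorem}

\begin{proof}
  Since $\Phi(n,d)=(1+o(1))\,L/W$ for all $d\ge W^2/2$, we may assume $d\le W^2$ and use Algorithm~\ref{alg:pooled}.
  Let $\rho=e^{s/L}$ and $R=\rho^{d-1}$.
  Let $\theta=1$ if $d=1$, and $\theta=1-1/\rho$ otherwise.
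  For the current configuration $x$ and real $h\ge0$, define
  \[
    V(h)=\sum_q\min\{x_q,h\}=\int_0^hN(t)\,dt .
  \]
  For integer $h$, the policy transmits at least $V(h)$ packets in the $h$ slots starting with the current one.
  We first bound $V$ at a rejection and at an overflow.

  \paragraph{Rejections.}
  We claim that if a packet is rejected at occupancy $\ell$, then
  \begin{equation}
    \label{eq:reject}
    V(R\ell)\ge\theta A .
  \end{equation}
  In rule~(1), the packet's own queue gives $V(\ell)\ge T_J\ge A$.
  In rule~(2), all $d$ comparisons fail, so $\sum_ib_{j_i}N(T_{j_i})\ge A$.
  Also $b_{j_d}\le Rb_j\le R\ell$.
  With the convention $b_{j_0}=0$, we obtain
  \[
    V(R\ell)\ge\sum_{i=1}^d(b_{j_i}-b_{j_{i-1}})\,N(T_{j_i})\ge\theta A .
  \]

  \paragraph{Overflows.}
  Let $H=T_0+M$.
  We claim that if the buffer is full, then
  \begin{equation}
    \label{eq:full}
    V(H)\ge3A .
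  \end{equation}
  Say that a queue has \emph{cleared} level $j<J$ if it currently holds at least $T_j+M$ packets, and let $S_j$ be the number of such queues.
  We first show that every group satisfies
  \begin{equation}
    \label{eq:budget}
    \sum_{i=1}^db_{j_i}S_{j_i}\le(1+1/L)\,A .
  \end{equation}
  Suppose not.
  Then $\sum_i\lfloor Qb_{j_i}S_{j_i}/A\rfloor\ge Q+Q/L-d\ge Q$, so some $m$ satisfies $v_i^mA/Q\le b_{j_i}S_{j_i}$ for all $i$.
  For each level $j$ of the group and each queue $q$ that has cleared it, consider the most recent moment at which $q$ grew from $T_j-1$ to $T_j$.
  Take the pair $(q,j)$ for which this moment is latest.
  From then on, $N(T_{j_i})\ge S_{j_i}$ held for all $i$.
  Yet $q$ later grew from $T_j+m$ to $T_j+m+1$, which rule~(2) forbids.
  This proves~\eqref{eq:budget}.

  No queue exceeds $T_J$.
  So a queue that has cleared exactly the levels $0,\dots,j-1$, where $0\le j\le J$, holds at most $b_j+M$ packets.
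  It exceeds $H$ by at most $b_j-b_0=(e^{1/L}-1)\sum_{i<j}b_i$.
  Summing over the queues and applying~\eqref{eq:budget} to the $J/d$ groups gives
  \[
    |x|-V(H)\le(e^{1/L}-1)\sum_{j<J}b_jS_j\le\Lambda A=B-3A,
  \]
  which proves~\eqref{eq:full}.

  \paragraph{Charging.}
  Following~\cite{ADKPS}, we partition $\OPT$ and charge lost packets either to their own port or to transmissions that occur while the offline solution holds them.
  For $p\in\OPT$, let $h_p$ be its position in the offline queue upon acceptance.
  Let $I_p$ be the $h_p$ slots from its arrival to its offline transmission.
  Each slot lies in at most $B$ of the intervals $I_p$.
  We also define disjoint \emph{phases}: going through time, each slot that has an overflow and is not yet in a phase starts a phase of $H$ slots.
  The parts are as follows.
  \begin{enumerate}
  \item $P_1=\OPT\cap\ALG$.
  \item $P_2$ contains the packets $p\in\OPT$ that the policy rejects at an occupancy $\ell\ge h_p/R$.
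  \item $P_3$ contains the remaining packets $p\in\OPT$ for which $I_p$ meets a phase.
  \item $P_4=\OPT\setminus(P_1\cup P_2\cup P_3)$.
  \end{enumerate}

  To bound $P_2$, fix a port.
  Repeatedly pick its remaining packet $p\in P_2$ with the latest offline transmission, and remove the at most $h_p$ packets of this port whose offline transmission lies in $I_p$.
  The picked intervals are disjoint.
  During each of them, the policy transmits at least $\min\{\ell,h_p\}\ge h_p/R$ packets through the port.
  Summing over the ports gives $|P_2|\le R\,|\ALG|$.

  A phase meets at most $nH+B\le3B$ intervals $I_p$, and by~\eqref{eq:full} the policy transmits at least $3A$ packets during it.
  So $|P_3|$ is at most $B/A$ times the number of the policy's transmissions inside phases.

  A packet $p\in P_4$ did not overflow, so it was rejected at an occupancy $\ell<h_p/R$.
  By~\eqref{eq:reject}, the policy transmits at least $\theta A$ packets during $I_p$, all outside phases.
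  By double counting, $|P_4|$ is at most $B/(\theta A)$ times the number of the policy's transmissions outside phases.
  Adding up the four parts, we obtain
  \begin{equation}
    \label{eq:ratio}
    |\OPT|\le|P_1|+\Bigl(R+\frac{\Lambda+3}{\theta}\Bigr)|\ALG|,\qquad\text{where }|P_1|\le|\ALG| .
  \end{equation}

  For $d=1$, we have $R=\theta=1$, and~\eqref{eq:J} gives $\Lambda\le L-W+\ln2+3/2+o(1)$.
  The ratio is thus at most $\Lambda+5\le L-W+8$.

  For $d\ge2$, \eqref{eq:J} gives $\Lambda+3=(1+o(1))\,L/d$.
  Since $\ln\rho=(1-o(1))\,W/d$, concavity yields $\theta\ge(1-o(1))(1-e^{-W/d})$.
  Finally, $R\le\rho^d\le L/W^2$, whereas $\Phi(n,d)\ge L/W$.
  The ratio is thus at most $(1+o(1))\,\Phi(n,d)$.
\end{proof}

A switch could also keep the sum $\sum_ib_{j_i}N(T_{j_i})$ of each group in one register, and accept in rule~(2) if this sum is below $A$.
Both~\eqref{eq:reject} and~\eqref{eq:budget} still hold, by the same arguments.
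The barrier of Theorem~\ref{th:few} therefore lies in what the counters of~\cite{ADKPS} measure: a register that aggregates several thresholds gets past it.

\section{The Value of a Random Bit}
\label{sec:random}

Randomization gets past the barrier with the counters left as they are.
A \emph{$d$-check policy with $r$ random bits} draws $r$ fresh fair bits for each packet and uses them to select one of $2^r$ deterministic $d$-check rules.
It is monotone if all these rules are.
An \emph{adaptive adversary} sees all earlier decisions before it sends the next packet, and the competitive ratio compares $\mathbb E|\OPT|$ with $\mathbb E|\ALG|$.

\begin{theorem}
  \label{th:random}
  Let $B\ge n^2$, $d\ge1$ and $r\ge0$.
  Against an adaptive adversary, the best competitive ratio of a monotone $d$-check policy with $r$ random bits is $(1+o(1))\,\Phi(n,d\,2^r)$.
  If $d\,2^r=o(\log\log n)$, the same holds without monotonicity.
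\end{theorem}

\begin{proof}
  We start with the lower bound.
  Given a randomized policy $\mathcal R$, let $\mathcal D$ accept a packet whenever at least one of the $2^r$ rules of $\mathcal R$ does.
  Then $\mathcal D$ is a deterministic $d\,2^r$-check policy, and it is monotone if $\mathcal R$ is.
  Take the bad sequence for $\mathcal D$ from Theorem~\ref{th:monotone}, or from Theorem~\ref{th:few} for the last claim.
  The adversary presents this sequence to $\mathcal R$.
  Whenever $\mathcal D$ accepts a packet, the adversary sends copies of it within the same slot until $\mathcal R$ accepts one, which takes at most $2^r$ attempts in expectation.
  Every packet lost by $\mathcal D$ is also lost by $\mathcal R$.
  The two policies thus pass through the same configurations and accept equally many packets, and the copies cannot decrease $|\OPT|$.

  For the upper bound, let $D=d\,2^r$.
  If $D>W^2$, we use fewer bits or checks so that $W^2/2\le D\le W^2$; this changes $\Phi(n,D)$ by a factor $1+o(1)$.
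  We run Algorithm~\ref{alg:pooled} with parameter $D$, but split the comparisons of rule~(2) into $2^r$ batches of $d$.
  We perform one random batch and accept if one of its comparisons succeeds.

  Call a packet \emph{admissible} if the deterministic algorithm would accept it in the current configuration.
  Only admissible packets are accepted, which is all that the proof of~\eqref{eq:full} uses.
  Every inadmissible packet either overflows or satisfies~\eqref{eq:reject}.
  Hence the first inequality of~\eqref{eq:ratio} holds for every outcome of the bits, if we let $P_1$ be the admissible packets of $\OPT$ and partition the other packets as before.
  Conditioned on the past, an admissible packet is accepted with probability at least $2^{-r}$, so $\mathbb E|P_1|\le2^r\,\mathbb E|\ALG|$.
  The ratio therefore grows by at most $2^r\le W^2=o(\Phi(n,D))$.
\end{proof}

We leave open whether non-monotone policies can improve the leading constant when $d=\Theta(\log\log n)$, and whether random bits are worth more against an oblivious adversary.

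\end{document}
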